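\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\title{A Short Proof of the EIP-1559 Block Size Bounds under Stationary Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the EIP-1559 Block Size Bounds}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ethereum's EIP-1559 mechanism steers block sizes towards a target by adjusting a base fee. Leonardos, Reijsbergen, Monnot, and Piliouras showed that, even when the fee is chaotic, the long-term average block size is at least the target and exceeds it by at most $\approx\!6.27\%$ at the default learning rate. Their proof confines the fee to a bounded interval by induction, and then estimates its logarithm from both sides. We give a shorter proof of their theorem, for every learning rate in $(0,1)$ and in the same model: stationary mean-field demand, a positive market-clearing price, and a block limit of twice the target. The key step is to bound the \emph{difference} of consecutive fees through the market-clearing price. This one inequality gives the lower bound, and with the inequality of arithmetic and geometric means it gives the upper bound. There is no need to show that the fee stays bounded. The bounds hold for all limit points of the average block size, and we show by example that the average itself need not converge.
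\end{abstract}

\section{Introduction}\label{sec:intro}

Every transaction on a blockchain must be executed by the nodes that maintain it, so block space has to be rationed. Ethereum does this through \textit{EIP-1559} \cite{eip}, which posts a \textit{base fee} for each block. The fee goes up after a block above a \textit{target} size $T$ and down after a block below it, at a speed set by a \textit{learning rate} $d$. This feedback need not settle: the fee can be chaotic even if demand never changes \cite{Leo21}.

Leonardos, Reijsbergen, Monnot, and Piliouras \cite[Theorem 1]{LRMP} proved that the mechanism nevertheless comes close to its target on average. In their model, demand is stationary and has a positive market-clearing price $b^*$, and blocks have size at most $2T$. They showed that the long-term average block size then lies between
\[
T \qquad\text{and}\qquad \left[1-\frac{\ln(1+d)}{\ln(1-d)}\right]^{-1}2T ,
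\]
whatever the distribution of the users' valuations. Their proof rests on four estimates: a ceiling and a positive floor for the fee, both obtained by induction, and a tangent and a chord estimate for the logarithm.

In this paper, we replace the first three estimates by a single observation. The change in the fee is proportional to the current fee times the block's excess over the target. The excess can only be positive if the fee is at most $b^*$, and it can only be negative if the fee is at least $b^*$. Hence, \emph{replacing the current fee by $b^*$ can only increase this product}. After summing over blocks, the fee is bounded by an affine function of the total excess. Since the fee is positive, the total excess is bounded from below, which is the lower bound. The same inequality shows that the fee grows at most linearly. An average block size above the upper bound would make it grow exponentially.

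\paragraph{Outline:} Section~\ref{sec:background} reviews earlier arguments, and Section~\ref{sec:model} fixes the model. The complete proof is in Section~\ref{sec:analysis}. Section~\ref{sec:discussion}, on which the proof does not depend, examines the scope of the theorem. We conclude in Section~\ref{sec:conclusions}.

\section{Background and Related Work}\label{sec:background}

This section places our argument among the existing analyses of EIP-1559 and identifies the ideas that it borrows.

\subsubsection*{EIP-1559:}
The incentives of the mechanism are analyzed in \cite{Rou20}. In \cite{Leo21}, the base fee is shown to converge for small learning rates and to be chaotic in other regimes. In \cite{Rei21}, block sizes on Ethereum are observed to oscillate widely, with an average slightly above the target. The model and the theorem considered here are due to \cite{LRMP}.

\subsubsection*{Average block sizes:}
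The later treatments that we know of also rely on control of the range of the fee. In \cite[Proposition 2.11]{BN}, average block sizes under the exponential variant of the update rule are bounded in terms of the largest valuation and a minimum price. In \cite[Section 7.1]{Zhao}, average utilization is bounded under an assumption on the fee path, which holds if the fee has a ceiling and a positive floor. In \cite[Section 3.3]{Zhou}, the upper bound of \cite{LRMP} is explained through bounded fees and the concavity of the logarithm, with full and empty blocks as the extreme case. Invariant intervals serve the same purpose for time averages of chaotic learning dynamics in games \cite{Bie21}.

\subsubsection*{Related techniques:}
Bounding one quantity from both sides and comparing the two bounds is the standard way to analyze multiplicative weights algorithms \cite{FS97,AHK12}. Our use of the inequality of arithmetic and geometric means (AM--GM) is the multiplicative form of the chord estimate in \cite[Lemma 2(ii)]{LRMP}, and we claim no novelty for it. That the fee moves in the direction of $b^*$ is used in \cite{Leo21} to prove convergence and in \cite{LRMP} to prove boundedness. Our contribution is to turn this fact into the additive inequality \eqref{eq:add} below, which we have not seen used for these bounds.

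\section{Model and Notation}\label{sec:model}

We use the stationary mean-field model of \cite{LRMP}.

\paragraph{Block sizes:}
The target block size is $T>0$ and the block limit is $2T$. Transactions arrive at a rate of $\lambda T$ per block. Their valuations follow a distribution on $\mathbb R_+$, and $\overline F(b)$ is the probability that a valuation is at least $b$. At base fee $b>0$, the block size is
\begin{equation}\label{eq:demand}
g(b)=\min\{2T,\lambda T\,\overline F(b)\}.
\end{equation}

\paragraph{Market-clearing price:}
As in \cite{LRMP}, the market has a clearing price $b^*\in(0,\infty)$. We only require that
\begin{equation}\label{eq:clearing}
(b-b^*)\,(g(b)-T)\le 0\qquad\text{for all } b>0.
\end{equation}
Because $g$ is non-increasing, this follows from the condition $g(b^*)=T$ of \cite{LRMP}. It also covers distributions with atoms, for which no price may clear the market exactly. Indeed, if $\lambda>1$ and valuations are positive, then $g(b)>T$ for small $b$ and $g(b)\to0$ as $b\to\infty$, so $b^*=\sup\{b>0:g(b)\ge T\}$ satisfies \eqref{eq:clearing}.

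\paragraph{Base fee update rule:}
Given $d\in(0,1)$ and $b_0>0$, the block sizes $g_n:=g(b_n)$ and the base fees evolve according to
\begin{equation}\label{eq:eip}
b_{n+1}=b_n\left(1+d\cdot\frac{g_n-T}{T}\right),\qquad n\ge0. \tag{EIP-1559}
\end{equation}
The factor in parentheses is at least $1-d$, so all fees are positive. Ethereum uses $d=1/8$. We write $G_N:=\frac1N\sum_{n=1}^N g_n$ for the average block size. The fraction of block $n$ that is filled is $x_n:=g_n/(2T)\in[0,1]$, and the average of these fractions is $X_N:=G_N/(2T)$.

\section{Analysis: A Short Proof of the Bounds}\label{sec:analysis}

We now state and prove the main theorem of \cite{LRMP}.

\begin{theorem}[Leonardos, Reijsbergen, Monnot, and Piliouras]\label{thm:main}
Consider the demand \eqref{eq:demand} for any valuation distribution with a market-clearing price $b^*>0$ as in \eqref{eq:clearing}. For every $d\in(0,1)$ and $b_0>0$, the average block sizes under \eqref{eq:eip} satisfy
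\[
T\le\liminf_{N\to\infty}G_N\le\limsup_{N\to\infty}G_N\le\left[1-\frac{\ln(1+d)}{\ln(1-d)}\right]^{-1}2T .
\]
\end{theorem}

In particular, both bounds hold for $\lim_{N\to\infty}G_N$ whenever this limit exists. The statement in \cite{LRMP} is written in terms of the limit and takes its existence for granted; we return to this in Section~\ref{sec:discussion}.

\begin{proof}
We read the update rule once as a difference and once as a ratio. By \eqref{eq:clearing} and by the weighted AM--GM inequality for two numbers, respectively,
\begin{align}
b_{n+1}-b_n&=d\,b_n(2x_n-1)\le d\,b^*(2x_n-1),\label{eq:add}\\
b_{n+1}/b_n&=x_n(1+d)+(1-x_n)(1-d)\ge(1+d)^{x_n}(1-d)^{1-x_n}.\label{eq:mult}
\end{align}
Adding \eqref{eq:add} and multiplying \eqref{eq:mult} over $n=1,\dots,N$ gives
\begin{equation}\label{eq:sandwich}
b_1\left[(1+d)^{X_N}(1-d)^{1-X_N}\right]^N\;\le\; b_{N+1}\;\le\; b_1+Nd\,b^*(2X_N-1).
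\end{equation}
The left side is positive, so $G_N/T=2X_N>1-b_1/(Nd\,b^*)$, which gives the lower bound. The right side is at most $b_1+Nb^*$, so
\[
X_N\ln(1+d)+(1-X_N)\ln(1-d)\le\frac{\ln(1+Nb^*/b_1)}{N}\longrightarrow0 .
\]
Dividing by $-\ln(1-d)>0$ yields $X_N\left[1-\frac{\ln(1+d)}{\ln(1-d)}\right]\le1+o(1)$, which gives the upper bound. \qed
\end{proof}

Table~\ref{tab:compare} compares the two proofs. Inequality \eqref{eq:add} takes the place of the boundedness lemma, with its induction and case distinction, and of the tangent estimate. The lower bound needs only \eqref{eq:add} and $b_{N+1}>0$, so it uses neither logarithms nor convexity.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Bound} & \textbf{Estimate in \cite{LRMP}} & \textbf{Here}\\
\midrule
Lower & positive floor for the fee (Lemma 1) & not needed\\
Lower & tangent to the logarithm (Lemma 2(i)) & replaced by \eqref{eq:add}\\
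Upper & ceiling for the fee (Lemma 1) & replaced by \eqref{eq:add}\\
Upper & chord of the logarithm (Lemma 2(ii)) & kept, as AM--GM in \eqref{eq:mult}\\
\bottomrule
\end{tabular}
\medskip
\caption{The estimates behind the two proofs. Lemma numbers refer to \cite{LRMP}.}
\label{tab:compare}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsubsection{Existence of the Limit}
The use of $\liminf$ and $\limsup$ in Theorem~\ref{thm:main} loses nothing. It is what the argument of \cite{LRMP} establishes, and convergence can fail even for uniform valuations at the default learning rate.

\begin{proposition}\label{prop:nolimit}
Let $d=1/8$ and $\lambda=4$, and let valuations be uniform on $[998,1000]$. Then there is an initial fee $b_0>0$ for which
\[
\liminf_{N\to\infty}G_N\le1.01\,T\qquad\text{and}\qquad\limsup_{N\to\infty}G_N\ge1.05\,T .
\]
\end{proposition}
The proof is given in Appendix~\ref{app:omitted}.

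\subsubsection{Rates and Overshoot}
Our proof gives an error term of $\mathcal O(1/N)$ in the lower bound and $\mathcal O(\ln N/N)$ in the upper bound. To recover the $\mathcal O(1/N)$ term of \cite{LRMP} in the latter, we can bring back their ceiling. The fee only rises when it is at most $b^*$, so $b_{N+1}\le\max\{b_1,(1+d)b^*\}$, and this constant can replace the right side of \eqref{eq:sandwich}.

The additive argument also gives a formula for the overshoot. By \eqref{eq:clearing}, the slack in \eqref{eq:add} equals $\frac dT|b_n-b^*|\,|g_n-T|$. Keeping it in the sum yields
\[
G_N-T=\frac1N\sum_{n=1}^N\frac{|b_n-b^*|}{b^*}\,|g_n-T|+\frac{T(b_{N+1}-b_1)}{Nd\,b^*}.
\]
Up to $\mathcal O(1/N)$, the overshoot is therefore the average product of the relative error in the price and the error in the block size.

\subsubsection{Tightness and Other Block Limits}
Suppose that the block limit is $kT$ with $k\ge2$, and set $x_n=g_n/(kT)$. Then \eqref{eq:add} and \eqref{eq:mult} hold with $kx_n-1$ in place of $2x_n-1$ and $1+(k-1)d$ in place of $1+d$. The same proof gives the lower bound $T$ and the upper bound
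\begin{equation}\label{eq:k}
\left[1-\frac{\ln(1+(k-1)d)}{\ln(1-d)}\right]^{-1}kT .
\end{equation}
This value is attained if $\lambda\ge k$ and all users have the same valuation $b^*$ (for $k=2$, this is the extreme case described in \cite{Zhou}). Every block is then full or empty, so the left inequality in \eqref{eq:sandwich} is an equality. The fee only falls when it is above $b^*$, so $b_{N+1}\ge\min\{b_1,(1-d)b^*\}$. As it also grows at most linearly, $(b_{N+1}/b_1)^{1/N}\to1$, and $G_N$ converges to \eqref{eq:k}.

For $d=1/8$, the value \eqref{eq:k} is $\approx\!1.063\,T$ if $k=2$ and $\approx\!1.182\,T$ if $k=4$. The proof in \cite{LRMP} uses $k=2$ through the inequality $|g_n-T|\le T$. The remark in \cite[Section 6]{LRMP} that the bounds are independent of $k$ thus applies to the lower bound only.

\subsubsection{Time-Dependent Demand}
It is also remarked in \cite[Section 6]{LRMP} that the theorem extends to markets in which block $n$ has its own clearing price $b_n^*\in[b^*_{\min},b^*_{\max}]\subset(0,\infty)$. Our proof of the upper bound carries over, because $b_{n+1}-b_n\le d\,b^*_{\max}$ still gives linear growth. Our proof of the lower bound does not, because summing \eqref{eq:add} requires a common $b^*$. In that setting, one should argue as in \cite{LRMP}. The fee only falls when it is at least $b^*_{\min}$, and $1+z\le e^z$ for all $z$, so
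\[
\min\{b_1,(1-d)b^*_{\min}\}\le b_{N+1}\le b_1e^{Nd(2X_N-1)},
\]
which implies $\liminf_{N\to\infty}G_N\ge T$.

\section{Conclusions}\label{sec:conclusions}

Under stationary demand with a positive market-clearing price, both block size bounds of \cite{LRMP} follow from the single chain \eqref{eq:sandwich}, which places the base fee between an exponential and a linear expression. The linear expression must stay positive, and the exponential one cannot overtake it. Proposition~\ref{prop:nolimit} shows that the average block size may keep fluctuating between the two bounds, but only exhibits a specially chosen initial fee. We leave open for which valuation distributions the average converges for almost every initial fee.

\appendix
\section{Omitted Proof}\label{app:omitted}

We use the standard technique of prescribing the intervals that an orbit visits, as in \cite{LY75}.

\begin{proof}[of Proposition~\ref{prop:nolimit}]
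Here $g$ is continuous, with $g(b)=2T$ for $b\le999$ and $g(b)=0$ for $b\ge1000$. The update rule is $b_{n+1}=h(b_n)$ for the continuous map $h(b)=\frac b8(7+g(b)/T)$. Let
\[
J=[999,1000]\qquad\text{and}\qquad I=\tfrac89J=[888,\tfrac{8000}{9}].
\]
On $I$ we have $h(b)=\frac98b$, so $h(I)=J$. Moreover, $h(1000)=875$ and $h(999)>1000$, so $h(J)\supseteq I\cup J$ by the intermediate value theorem.

Let $K_0=J$, and form the sequence of intervals $K_1,K_2,\dots$ in phases $j=1,2,\dots$. Phase $j$ consists of $j!$ copies of the word $(J)$ if $j$ is odd, and of $j!$ copies of the word $(J,I)$ if $j$ is even. Every $I$ is followed by $J$, so $h(K_n)\supseteq K_{n+1}$ for all $n\ge0$. The sets
\[
A_m=\{b\in K_0: h^n(b)\in K_n\text{ for }n=1,\dots,m\}
\]
are compact and nested. They are non-empty, since we can start from any point of $K_m$ and choose successive preimages in $K_{m-1},\dots,K_0$. Hence there is a point $b_0\in\bigcap_mA_m$, and its orbit satisfies $b_n\in K_n$ for all $n$.

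The block sizes along this orbit are given by $g_n/T=8b_{n+1}/b_n-7$. If block $n$ belongs to an odd phase, then $b_n,b_{n+1}\in J$, and so
\[
g_n/T\le8\cdot\tfrac{1000}{999}-7<1.01 .
\]
If blocks $n$ and $n+1$ form a word $(J,I)$ of an even phase, then
\[
g_n/T\ge8\cdot\tfrac{888}{1000}-7=0.104\qquad\text{and}\qquad g_{n+1}/T=2,
\]
so their average size exceeds $1.05\,T$. Finally, phase $j$ has at least $j!$ blocks. All earlier phases together have at most $2\sum_{i<j}i!=o(j!)$ blocks, each of size between $0$ and $2T$. Therefore $G_N\le1.01\,T+o(1)$ at the ends of odd phases, and $G_N\ge1.05\,T-o(1)$ at the ends of even phases. \qed
\end{proof}

\end{document}
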